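\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\mm}{\bm{m}}
\newcommand{\dd}{\bm{d}}
\newcommand{\one}{\bm{1}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Rate for the Frank-Wolfe Gap\\ of Non-Convex Objectives over Polytopes}
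\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, over any polytope, the Frank-Wolfe gap of a non-convex objective with a Lipschitz continuous Hessian can be reduced at a rate of $\tilde O(t^{-3/5})$ in the number $t$ of gradient evaluations. The bound is affine invariant and depends on the polytope only through the logarithm of its number of vertices. The exponent improves on the $1/2$ of the Frank-Wolfe algorithm, and also on the $4/7$ that is optimal for unconstrained Euclidean problems. We prove a matching lower bound on the simplex, up to logarithmic factors, for all randomized first-order methods. With exponentially many vertices, we show that no such method beats $1/\sqrt{t}$, even on quadratics.
\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\M} f(\x), \qquad \M=\conv\{\vv_1,\dots,\vv_n\}\subset\R^d,
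\end{equation}
where $f$ is smooth and need not be convex. The main examples are the probability simplex $\Delta_n$ and the $\ell_1$ ball. We measure the non-stationarity of a point $\x\in\M$ by its \emph{Frank-Wolfe gap}
\begin{equation}\label{eq:gap}
g(\x):=\max_{\s\in\M}\ip{\nabla f(\x)}{\x-\s}.
\end{equation}
\citet{lacoste2016} proved that the Frank-Wolfe (FW) algorithm \citep{frank1956} finds a point with gap $O(1/\sqrt t)$ in $t$ iterations when $\nabla f$ is Lipschitz continuous. His bound is \emph{affine invariant}: it involves neither the dimension nor a choice of norm. He also pointed out that the example showing this rate to be tight for gradient descent does not carry over directly to a compact domain.

Many objectives to which FW is applied are smoother than his theorem requires; they are often quadratic. Without constraints, a Lipschitz continuous Hessian improves the optimal dimension-free rate for the Euclidean norm of the gradient from $t^{-1/2}$ to $t^{-4/7}$ \citep{carmon2017,zhou2026}. We ask what the optimal affine invariant rate is for problem~\eqref{eq:problem}. It turns out to be faster than both. Theorem~\ref{thm:upper} shows that Algorithm~\ref{alg} finds a point with gap at most $\epsilon$ using
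\[
\tilde O(\epsilon^{-5/3})
\]
gradients in expectation, where $\tilde O$ hides affine invariant constants of $f$ and a power of $\log(n/\epsilon)$. Theorem~\ref{thm:lower} shows that the exponent $5/3$ is optimal on a simplex of polynomial size. It also shows that the dependence on $\log n$ cannot be removed: among guarantees that hold uniformly over all compact convex domains, that of FW is optimal.

Algorithm~\ref{alg} keeps the FW update and changes the point towards which it moves. Let $V$ be the matrix with columns $\vv_i$, and let $\Ent(\z):=-\sum_i z_i\log z_i$. The inner loop looks for a mixture of vertices that gives a descent direction for \emph{all} the gradients collected so far. It takes the mixture of largest entropy and collects one more gradient in that direction. If no such mixture exists, an average of the queried points is almost stationary. Otherwise, the algorithm moves towards a randomly perturbed average of the mixtures.\footnote{We count gradient evaluations only. The remaining work consists of convex programs, which we assume are solved exactly, and linear algebra, all of size polynomial in $n$, $d$ and $T$. Unlike FW, the method needs the list of vertices and not just a linear minimization oracle. We have not optimized constants or logarithmic factors.}

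\begin{algorithm}[t]
\caption{Frank-Wolfe with maximum entropy directions}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\x^{(0)}\in\M$, a margin $\delta>0$, a step size $\gamma\in(0,1]$ and an integer $T\ge1$
\FOR{$t=0,1,2,\dots$}
\STATE Set $\x:=\x^{(t)}$ and $\y_0:=\x$
\FOR{$k=1,\dots,4T$}
\STATE Evaluate $\nabla f(\y_{k-1})$
\STATE Set $\mathcal C_k:=\{\z\in\Delta_n:\ \ip{\nabla f(\y_j)}{V\z-\x}\le-\delta\ \text{ for all } 0\le j<k\}$
\IF{$\mathcal C_k=\emptyset$}
\STATE Find convex weights $(\mu_j)_{j<k}$ with $\langle\sum_j\mu_j\nabla f(\y_j),\vv_i-\x\rangle\ge-\delta$ for all $i$
\STATE \textbf{return} $\bar\y:=\sum_j\mu_j\y_j$
\ENDIF
\STATE Set $\z_k:=\arg\max_{\z\in\mathcal C_k}\Ent(\z)$ and $\y_k:=\x+\gamma(V\z_k-\x)$
\ENDFOR
\STATE Sample $\p\in\Delta_n$ from $\z_1,\dots,\z_{4T}$ as in Lemma~\ref{lem:sample}
\STATE Set $\x^{(t+1)}:=\x+\gamma(V\p-\x)$
\ENDFOR
\end{algorithmic}
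\end{algorithm}

\section{Results}

We first define the constants that appear in the rates. Let $\|\cdot\|$ be the norm on the span of $\M-\M$ whose unit ball is $\M-\M$, so that $\M$ has diameter one. We assume that $f$ is twice continuously differentiable, and that $0<L\le H$ satisfy
\begin{equation}\label{eq:constants}
\big|\nabla^2 f(\x)[\uu,\vv]\big|\le L,\qquad
\big|\big(\nabla^2 f(\x)-\nabla^2 f(\y)\big)[\uu,\vv]\big|\le H\|\x-\y\|
\end{equation}
for all $\x,\y\in\M$ and $\uu,\vv\in\M-\M$. Both constants are affine invariant, and $L$ bounds the curvature constant used in the analysis of FW \citep{jaggi2013}. If, in some other norm, $\M$ has diameter $R$ and $\nabla f$ and $\nabla^2 f$ have Lipschitz constants $L_1$ and $L_2$, then we can take $L=L_1R^2$ and $H=\max\{L,L_2R^3\}$. We write $h_0:=f(\x^{(0)})-\min_\M f$.

\subsection{Upper bound}

\begin{theorem}[Rate over polytopes]\label{thm:upper}
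Suppose that $f$ satisfies~\eqref{eq:constants}. Let $0<\epsilon\le L^2/H$ and $\kappa:=L^2/(H\epsilon)$. Run Algorithm~\ref{alg} with $\delta:=\epsilon/3$, $\gamma:=\sqrt{\delta/H}$, and the smallest positive integer $T$ such that
\[
T^3\ge 2\gamma L\,\ell^8/\delta,\qquad\text{where }\ \ell:=3200\log(2nT).
\]
Then the algorithm stops almost surely, its output satisfies $g(\bar\y)\le\epsilon$, and the expected number of gradient evaluations is
\begin{equation}\label{eq:rate}
O\left(\Big(\frac{h_0\,(LH)^{1/3}}{\epsilon^{5/3}}+\kappa^{1/6}\Big)\log^{8/3}(2n\kappa)\right),
\end{equation}
with a universal implied constant.
\end{theorem}

The idea of the proof is as follows. Up to a third order error, a step towards $V\p$ changes $f$ by $\gamma\,\p^\top K\p$ for some symmetric matrix $K$. The definition of $\mathcal C_k$ makes $\z_j^\top K\z_k$ negative whenever $j\ne k$, but says nothing about $j=k$. So we want $\p\p^\top$ to be close to a convex combination of the products $\z_j\z_k^\top$ with $j\neq k$. The plain average of the $\z_k$ achieves this with error $O(1/T)$, which would give $\epsilon^{-2}$ gradients in total. Since entropy maximizers move slowly, its error is in fact $\tilde O(1/T^2)$, which would give $\epsilon^{-7/4}$. The next lemma gains one more factor of $T$ by adding noise whose correlations cancel most of the remaining error. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

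\begin{lemma}[Sampling]\label{lem:sample}
Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_{4T}$ be non-empty closed convex subsets of $\Delta_n$, let $\z_k$ maximize the entropy on $\mathcal C_k$, and let $\ell:=3200\log(2nT)$. Given only the $\z_k$, one can sample $\p\in\Delta_n$ such that
\begin{equation}\label{eq:sample}
\E[\p\p^\top]=\sum_{j\ne k}\lambda_{jk}\,\z_j\z_k^\top+E,
\end{equation}
where the $\lambda_{jk}\ge0$ sum to one, and $E$ is symmetric with $E\one=0$ and $\|E\|_1\le\ell^8/T^3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\gamma\le1$ because $\epsilon\le L^2/H\le H$, so all points are feasible. We will use that $L\gamma^2\le H\gamma^2=\delta$. Fix an outer iteration with current point $\x$.

\emph{The algorithm returns.} If $\mathcal C_k$ is empty, the weights $\mu_j$ exist by the minimax theorem. The points $\y_j$ and $\bar\y$ lie in $\x+\gamma(\M-\x)$, which has diameter $\gamma$. Expand each $\nabla f(\y_j)$ around $\bar\y$. The linear terms cancel in the weighted sum, so for all $\s\in\M$,
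\[
\ip{\nabla f(\bar\y)}{\x-\s}\le\Big\langle\sum_j\mu_j\nabla f(\y_j),\x-\s\Big\rangle+\frac{H\gamma^2}{2}\le\frac{3\delta}2 .
\]
Every $\z_j$ belongs to $\mathcal C_1$, and so $\ip{\nabla f(\x)}{\bar\y-\x}\le0$. It follows that $\ip{\nabla f(\bar\y)}{\bar\y-\x}\le L\gamma^2\le\delta$. Adding the two bounds gives $g(\bar\y)\le5\delta/2\le\epsilon$.

\emph{The inner loop completes.} Define the symmetric $n\times n$ matrix
\[
K_{ii'}:=\tfrac12\ip{\nabla f(\x)}{\vv_i+\vv_{i'}-2\x}+\tfrac\gamma2\nabla^2f(\x)[\vv_i-\x,\vv_{i'}-\x].
\]
By Taylor's formula,
\begin{equation}\label{eq:taylor}
f(\x^{(t+1)})\le f(\x)+\gamma\,\p^\top K\p+\frac{H\gamma^3}{6}=f(\x)+\gamma\Big(\p^\top K\p+\frac\delta6\Big).
\end{equation}
Let $\s_k:=V\z_k$ and $1\le j<k$. As $\z_k\in\mathcal C_k$, we have $\ip{\nabla f(\y_j)}{\s_k-\x}\le-\delta$. Expanding $\nabla f(\y_j)$ around $\x$ gives
\[
\ip{\nabla f(\x)}{\s_k-\x}+\gamma\nabla^2f(\x)[\s_j-\x,\s_k-\x]\le-\delta+\frac{H\gamma^2}2=-\frac\delta2 .
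\]
Adding $\ip{\nabla f(\x)}{\s_j-\x}\le-\delta$ and dividing by two, we obtain $\z_j^\top K\z_k\le-3\delta/4$. By symmetry, this holds for all $j\ne k$.

Now take the inner product of~\eqref{eq:sample} with $K$. Since $E$ is symmetric and $E\one=0$, the gradient part of $K$ is orthogonal to $E$. The entries of the Hessian part are at most $\gamma L/2$ in absolute value. By the choice of $T$,
\[
\E[\p^\top K\p]\le-\frac{3\delta}4+\frac{\gamma L}2\cdot\frac{\ell^8}{T^3}\le-\frac\delta2 .
\]
With~\eqref{eq:taylor}, this gives $\E[f(\x^{(t+1)})\mid\x^{(t)}]\le f(\x^{(t)})-\gamma\delta/3$.

\emph{Counting.} Whether iteration $t$ completes is determined by $\x^{(t)}$, and the total decrease of $f$ never exceeds $h_0$. Summing the last inequality, the expected number of completed iterations is at most $3h_0/(\gamma\delta)=O(h_0\sqrt H\epsilon^{-3/2})$. Each iteration, including the final one, uses at most $4T$ gradients. Finally $\gamma L/\delta=\sqrt{3\kappa}$, so $T=O(\kappa^{1/6}\log^{8/3}(2n\kappa))$. This yields~\eqref{eq:rate}.
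\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Square roots, absolute values, maxima and inequalities of vectors are taken entrywise, and $0/0:=0$. If $T<\ell^2$, take $\p:=(\z_1+\z_2)/2$ and $\lambda_{12}=\lambda_{21}=1/2$. Then $E=\frac14(\z_1-\z_2)(\z_1-\z_2)^\top$ has $\|E\|_1\le1$, which suffices. From now on, $T\ge\ell^2$.

\emph{Step 1: the points move slowly.} For $j<k$ we have $\z_k\in\mathcal C_j$. The Hellinger bound on relative entropy and the Pythagorean inequality of \citet{csiszar1975} give
\[
\|\sqrt{\z_k}-\sqrt{\z_j}\|_2^2\le \mathrm{KL}(\z_k\,\|\,\z_j)\le\Ent(\z_j)-\Ent(\z_k).
\]
So along any increasing sequence of indices, the squared $\ell_2$ norms of the increments of $\sqrt{\z}$ sum to at most $\log n$. Apply this to the sequence $1,\,1+2^r,\,1+2\cdot2^r,\dots$ for each scale $2^r<4T$. At each scale, the entrywise maximum of the absolute increments then has $\ell_2$ norm at most $\sqrt{\log n}$. Every $\sqrt{\z_k}-\sqrt{\z_1}$ is a sum of at most one increment per scale. Hence
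\begin{equation}\label{eq:max}
\big\|\max_k\z_k\big\|_1=\big\|\max_k\sqrt{\z_k}\big\|_2^2\le\big(1+\log_2(8T)\sqrt{\log n}\big)^2\le\ell^3 .
\end{equation}

Write the pair $\z_{2k-1},\z_{2k}$ as $\mm_k\mp\dd_k$, and let $\chi_k:=\sum_i d_{ki}^2/m_{ki}$. We have $\chi_k\le\|\sqrt{\z_{2k}}-\sqrt{\z_{2k-1}}\|_2^2$, so the $2T$ numbers $\chi_k$ sum to at most $\log n$. Keep the $T$ pairs with the smallest $\ch_k$ and renumber them $1,\dots,T$. They satisfy $\chi_k\le(\log n)/T$. Let $\mm:=\sum_{k\le T}\mm_k$ and $\bm w:=\max_{k\le T}\mm_k$. By~\eqref{eq:max}, $1\le\|\bm w\|_1\le\ell^3$.

\emph{Step 2: splitting the differences.} Let $\dd_k'$ be obtained from $\dd_k$ by setting to zero the entries with $|d_{ki}|>m_{ki}/\ell$. Define
\[
\bm a_k:=\dd_k'-(\one^\top\dd_k')\,\mm_k,\qquad \bm b_k:=\dd_k-\bm a_k .
\]
The entries of both vectors sum to zero, and
\begin{equation}\label{eq:split}
|\bm a_k|\le\frac{2\mm_k}\ell,\qquad \sum_i\frac{a_{ki}^2}{m_{ki}}\le\chi_k,\qquad |\bm b_k|\le2\mm_k,\qquad \|\bm b_k\|_1\le2\ell\chi_k .
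\end{equation}
The second bound holds because a variance is at most a second moment. The last one follows from $|\one^\top\dd_k'|\le\|\dd_k-\dd_k'\|_1\le\ell\chi_k$.

Let $A$ and $B$ be the $n\times T$ matrices with columns $\bm a_k$ and $\bm b_k$, and let $A_i\in\R^T$ be the $i$-th row of $A$. Set
\[
q_i:=w_i+\ell\,\|A_i\|_2,\qquad \Lambda:=\sum_iq_i .
\]
The first bound in~\eqref{eq:split} gives $\q\le3\mm$. By Cauchy-Schwarz, $\sum_i\|A_i\|_2\le(\|\bm w\|_1\sum_k\chi_k)^{1/2}\le\ell^2$, and so $1\le\Lambda\le2\ell^3$.

\emph{Step 3: the perturbation.} Let $N:=\lfloor T/\ell^2\rfloor\ge T/(2\ell^2)$. Draw indices $I_1,\dots,I_N$ with law $\q/\Lambda$ and a uniform sign vector $\bet\in\{\pm1\}^T$, all independently. With $\bm e_i$ the standard basis of $\R^n$, set
\[
\bxi:=\frac1{12N}\sum_{r=1}^N(\Lambda\bm e_{I_r}-\q)\in\R^n,\qquad
\bom:=\bet+12\sum_{r=1}^N\frac{A_{I_r}}{q_{I_r}}\in\R^T .
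\]
Every summand is centered, because $\sum_iA_i=0$. A direct computation gives
\[
\E[\bxi\bom^\top]=A,\qquad \E[\bet\bom^\top]=I,\qquad \E[\bom\bom^\top]=I+\Sigma,\quad\text{where }\ \Sigma:=\frac{144N}\Lambda\sum_i\frac{A_iA_i^\top}{q_i}.
\]
Since $\q\ge\mm_k$, we have $\Sigma_{kk}\le144N\chi_k\le1/\ell$. Let $X:=(I+\Sigma)^{-1}$. Then $0\preceq X\preceq I$ and $0\preceq I-X\preceq\Sigma$, so all entries of $I-X$ are at most $1/\ell$ in absolute value.

Our perturbation is the residual of the linear regression of $\bxi+B\bet$ on $\bom$:
\begin{equation}\label{eq:zeta}
\bze:=\bxi+B\bet-(A+B)X\bom=\bxi-AX\bom+B(\bet-X\bom).
\end{equation}
It is centered, its entries sum to zero, and
\begin{equation}\label{eq:cov}
\E[\bze\bze^\top]=\E[\bxi\bxi^\top]+BB^\top-(A+B)X(A+B)^\top .
\end{equation}
The first two terms are small:
\begin{equation}\label{eq:small}
\big\|\E[\bxi\bxi^\top]\big\|_1=\frac{\|\Lambda\,\mathrm{diag}(\q)-\q\q^\top\|_1}{144N}\le\frac{2\Lambda^2}{144N}\le\frac{\ell^8}{9T},\qquad
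\|BB^\top\|_1\le\sum_k\|\bm b_k\|_1^2\le\frac{\ell^4}T .
\end{equation}

\emph{Step 4: staying in the simplex.} Each of $\bxi,\bet,\bom,\bze$ is a sum of $N+T\le2T$ independent centered terms, one for each of the variables $I_1,\dots,I_N,\eta_1,\dots,\eta_T$. Add these terms one at a time, and follow the partial sums of the $2T$ scalars
\[
(X\bom)_k/\ell\qquad\text{and}\qquad(\bet-X\bom)_k,\qquad k=1,\dots,T.
\]
Their increments are at most $12/\ell\le1/16$ in absolute value, by $\|A_i\|_2/q_i\le1/\ell$ and the bounds on $X$ and $I-X$. Their total variances are $X_{kk}/\ell^2$ and $(I-X)_{kk}$, both at most $1/\ell$. Stop as soon as one of these partial sums exceeds $1/16$ in absolute value, and let $\tilde\bze$ be the partial sum of $\bze$ at that time. If this never happens, let $\tilde\bze:=\bze$. In either case, all $2T$ scalars end up at most $1/8$ in absolute value. By~\eqref{eq:split} and the second expression in~\eqref{eq:zeta},
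\begin{equation}\label{eq:room}
\tilde\bze\ge-\frac{\q}{12}-\frac{\mm}4-\frac{\mm}4\ge-\frac34\mm .
\end{equation}
Also $\one^\top\tilde\bze=0$, and $\E[\tilde\bze]=0$ by optional stopping.

Stopping changes the covariance very little. The inequality of \citet{freedman1975} states that a sum of independent centered terms bounded by $c$, with total variance at most $v$, has a partial sum of absolute value at least $u$ with probability at most $2\exp(-u^2/(2v+2cu/3))$. We therefore stop with probability at most $4Te^{-\ell/640}$. Let $\bze^{(r)}$ be the $r$-th term of $\bze$. Then
\[
\E[\bze\bze^\top]-\E[\tilde\bze\tilde\bze^\top]=\sum_r\mathbb P(\text{we stop before adding term }r)\ \E[\bze^{(r)}\bze^{(r)\top}].
\]
A single term also satisfies the bound~\eqref{eq:room} and has entries summing to zero, so $\|\bze^{(r)}\|_1\le2T$. Hence
\begin{equation}\label{eq:stop}
\big\|\E[\bze\bze^\top]-\E[\tilde\bze\tilde\bze^\top]\big\|_1\le32\,T^4e^{-\ell/640}\le\frac1T .
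\end{equation}

\emph{Step 5: conclusion.} Let $\alpha_k:=\sqrt{X_{kk}}\in[\frac34,1]$ and $\alpha:=\sum_k\alpha_k$, and define
\[
\p:=\frac1\alpha\Big(\sum_{k=1}^T\alpha_k\mm_k+\tilde\bze\Big).
\]
By~\eqref{eq:room}, $\p\in\Delta_n$. The columns of $A+B$ are the $\dd_k$, so~\eqref{eq:cov} gives
\[
\E[\p\p^\top]=\frac1{\alpha^2}\sum_{j,k}\big(\alpha_j\alpha_k\,\mm_j\mm_k^\top-X_{jk}\,\dd_j\dd_k^\top\big)+E,
\]
where $\alpha^2E:=\E[\bxi\bxi^\top]+BB^\top+\E[\tilde\bze\tilde\bze^\top]-\E[\bze\bze^\top]$. This matrix is symmetric and $E\one=0$. By~\eqref{eq:small}, \eqref{eq:stop} and $\alpha\ge3T/4$, we have $\|E\|_1\le\ell^8/T^3$. The first term equals
\[
\sum_{j,k}\ \sum_{\sigma,\sigma'\in\{\pm1\}}\frac{\alpha_j\alpha_k-\sigma\sigma'X_{jk}}{4\alpha^2}\,(\mm_j+\sigma\dd_j)(\mm_k+\sigma'\dd_k)^\top ,
\]
and the vectors $\mm_k\pm\dd_k$ are among the original points. The coefficients sum to one. They are non-negative because $X\succeq0$ implies $|X_{jk}|\le\alpha_j\alpha_k$. They vanish when $(j,\sigma)=(k,\sigma')$ because $X_{kk}=\alpha_k^2$. This proves~\eqref{eq:sample}.
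\end{proof}

The same proof covers unconstrained problems. Suppose that $f$ is bounded below on $\R^d$, and that $L$ and $H$ are the Lipschitz constants of $\nabla f$ and $\nabla^2f$ with respect to the $\ell_1$ norm. Replace the directions $\vv_i-\x$ by the $2d$ vectors $\pm\bm e_i$. The descent argument is unchanged, and the returned point satisfies $\|\nabla f(\bar\y)\|_\infty\le\delta+H(2\gamma)^2/2=\epsilon$. So~\eqref{eq:rate}, with $n=2d$, also bounds the cost of making all partial derivatives at most $\epsilon$ in absolute value.

\subsection{Lower bounds}

A \emph{first-order method} knows $\M$, adaptively queries $f$ and $\nabla f$ at points of $\M$, and outputs a point of $\M$. It may use randomness and unlimited computation. We call $f$ \emph{normalized} if it satisfies~\eqref{eq:constants} with $L=H=1$, and $\max_\M f-\min_\M f\le1$.

\begin{theorem}[Lower bounds on the simplex]\label{thm:lower}
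There is a universal constant $c$ such that the following holds for all sufficiently large $t$.
\begin{enumerate}
\item[(a)] There is $n\le t^6$ such that, for every first-order method making $t$ queries on $\Delta_n$, some normalized $f$ makes the gap of the output at least $t^{-3/5}/\log^ct$ with probability at least $1/2$.
\item[(b)] For $n=(t+1)^{12(t+1)}$, the same holds with a quadratic $f$ and a gap of at least $1/(25\sqrt t)$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper} up to logarithmic factors. Part (b) matches the bound of \citet{lacoste2016} up to a constant. It also shows that the power of $\log n$ in~\eqref{eq:rate} cannot be made smaller than $1/6$.

Both proofs use a chain of variables that can only be discovered one at a time. The difficulty created by the compact domain is that the mass available is limited. A plain chain would run out of it early, and this would create a stationary point. For part (a), we arrange the chain like a counter. Whenever a block of variables has been completed, a single larger variable takes over its contribution to the objective, and the mass of the block can be used again. We first show how to hide a chain from a randomized method.

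\begin{lemma}[Hiding a chain]\label{lem:hide}
Let $F(\uu)=\frac12\uu^\top Q\uu-W(\uu)$ on $\R^D_+$. Here $Q$ is symmetric and tridiagonal, $W$ is continuously differentiable, and for some $\tau>0$,
\begin{equation}\label{eq:chain}
\partial_jW(\uu)=0\quad\text{whenever } j\ge2 \text{ and } u_{j-1},u_j\le\tau .
\end{equation}
Let $\pi(1),\dots,\pi(D)\in\{1,\dots,d\}$ be distinct random indices. Suppose that for every $k$, given $\pi(1),\dots,\pi(k-1)$, each index belongs to $J_k:=\{\pi(k),\dots,\pi(D)\}$ with probability at most $\beta$. Let $G$ be an independent symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. For $\nu>0$, set
\[
f(\x):=F(\x_\pi)+\frac\nu2\,\x^\top G\x,\qquad \x_\pi:=(x_{\pi(1)},\dots,x_{\pi(D)}).
\]
If $\M\subseteq\{\x\ge0:\|\x\|_1\le S\}$, then the output $\x$ of any first-order method making $t<D$ queries satisfies
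\[
\mathbb P\big(x_{\pi(D)}>\tau\big)\le D\big(\beta S/\tau+\|Q\|_{\mathrm{op}}\sqrt\beta/\nu\big).
\]
\end{lemma}

\begin{proof}
Let $\q_1,\dots,\q_t$ be obtained from the queries $\x_1,\dots,\x_t$ by Gram-Schmidt orthonormalization. If a query lies in the span of the previous $\q_j$, choose the next unit vector by any fixed rule. Let $P_k$ project onto the orthogonal complement of $\q_1,\dots,\q_{k-1}$, and let $Q_\pi$ be the $d\times d$ matrix that places $Q$ on the indices $\pi$.

We use a stronger oracle. At round $k$, it returns $\pi(k)$, the value and gradient of $\x\mapsto W(\x_\pi)$ at $\x_k$, and the vector $P_k(Q_\pi+\nu G)\q_k$. As $Q_\pi+\nu G$ is symmetric, the answers so far determine $(Q_\pi+\nu G)\q_j$ for all $j\le k$, and hence $f(\x_k)$ and $\nabla f(\x_k)$. The law of $G$ is invariant under rotations. By induction, conditioning on $\pi$ and on the first $k-1$ answers leaves $P_kGP_k$ a Gaussian matrix of the same type on the range of $P_k$. The vector returned at round $k$ is thus conditionally Gaussian, with mean $P_kQ_\pi\q_k$ and covariance $\nu^2(P_k+\q_k\q_k^\top)$.

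Compare this with a \emph{truncated} oracle. At round $k$, it answers in the same way, but with $W(u_1,\dots,u_k,0,\dots,0)$ in place of $W$, the leading $k\times k$ block of $Q$ in place of $Q$, and fresh Gaussian noise with the covariance above. Its first $k-1$ answers depend on $\pi$ only through $\pi(1),\dots,\pi(k-1)$. So with the truncated oracle,
\[
\E\sum_{i\in J_k}x_{ki}\le\beta S,\qquad \E\sum_{i\in J_k}q_{ki}^2\le\beta .
\]
Suppose that the two oracles have agreed before round $k$. If $x_{ki}\le\tau$ for all $i\in J_k$, they give the same answer for $W$, by~\eqref{eq:chain}. Since $Q$ is tridiagonal, the two Gaussian means differ by at most $2\|Q\|_{\mathrm{op}}(\sum_{i\in J_k}q_{ki}^2)^{1/2}$ in Euclidean norm. The total variation distance between the two Gaussians is at most this quantity divided by $2\nu$. We can therefore couple the oracles so that they first disagree at round $k$ with probability at most $\beta S/\tau+\|Q\|_{\mathrm{op}}\sqrt\beta/\nu$.

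With the truncated oracle, the output has $x_{\pi(D)}>\tau$ with probability at most $\beta S/\tau$, since $\pi(D)\in J_{t+1}$. Summing these $t+1\le D$ bounds proves the lemma.
\end{proof}

As $d\to\infty$, all entries of $G$ are at most $4\sqrt{\log d}$ in absolute value with probability $1-o(1)$. We then call $G$ \emph{typical}. In that case, the term $\frac\nu2\x^\top G\x$ changes the gap, the constant $L$ and the range of $f$ on $\M$ by $O(\nu S^2\sqrt{\log d})$. It does not change the Lipschitz constant of the Hessian. By affine invariance, we may prove Theorem~\ref{thm:lower} on any simplex with $n$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\Psi$ be the twice continuously differentiable function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Psi'(s)=30s^2(1-s)^2$ on $[0,1]$. Let $\Phi(s):=\Psi((s+1)/4)$. Then $\Phi'\ge1/4$ on $[0,2]$ and $\Phi'=0$ on $[3,\infty)$. Fix a large integer $m$.

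\emph{Step 1: the construction.} A \emph{block} of level $l$ is an ordered list of non-negative variables, with a function $W_l$ and a scale $R_l$. A block of level $0$ has the variables $(a,c_1,\dots,c_{m-1},b)$, the function $W_0:=\Phi(a)$ and the scale $R_0:=2$.

Suppose that $R:=R_l\le m^3$, and let $N_l:=\lfloor m^3/R\rfloor$. A block of level $l+1$ has the variables $(\uu^1,y_1,\dots,\uu^{N_l},y_{N_l})$, where each $\uu^k$ is a block of level $l$ and each $y_k$ is a scalar. With $o_k$ the last variable of $\uu^k$, we define
\begin{align*}
W_{l+1}&:=\sum_{k=1}^{N_l}25R^3\,\Psi\Big(\frac{2y_k-1}{8R}\Big)+\sum_{k=1}^{N_l}\phi_k\cdot\Big(W_l(\uu^k)+\Psi(2o_k-1)\,\Phi(y_k)\Big),\\
\phi_k&:=\Big(1-\Psi\Big(\frac{y_k}R-1\Big)\Big)\prod_{j<k}\Psi\Big(\frac{y_j}R-2\Big),\qquad\qquad R_{l+1}:=3N_l^{1/3}R .
\end{align*}
If $\phi_k\ne0$, then $y_k<2R$ and $y_j>2R$ for all $j<k$. So \emph{at most one $\phi_k$ is non-zero at any point}.

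We stop at the first level $l^*$ with $R_{l^*}>m^3$; then $R_{l^*}\le3m^3$. Since $m^3/R_{l+1}\le\frac12(m^3/R_l)^{2/3}$, we have $l^*=O(\log\log m)$. The final block contains $\prod_lN_l=R_{l^*}^3/(8\cdot27^{l^*})$ blocks of level $0$. Its number $D$ of variables therefore satisfies
\begin{equation}\label{eq:length}
m^{10}/\log^{O(1)}m\le D\le O(m^{10}).
\end{equation}

\emph{Step 2: properties of the blocks.} We claim that for a universal constant $C$:
\begin{enumerate}
\item[(i)] $0\le W_l\le R_l^3-1$, and $W_l$ is non-decreasing in each variable.
\item[(ii)] $W_l$ satisfies~\eqref{eq:chain} with $\tau=1/2$.
\item[(iii)] At every point, the variables $u_j$ with $\partial_jW_l\ne0$ sum to at most $3+5lm^3$.
\item[(iv)] If the last variable is less than $1$, then either some partial derivative of $W_l$ is at least $1/6$, or some block of level $0$ has $a-b\ge1$.
\item[(v)] $W_l$ is twice continuously differentiable and piecewise polynomial. On each piece, its partial derivatives of order $r\le3$ are at most $C^{l+1}R_l^{3-r}$ in absolute value.
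\end{enumerate}
These are immediate at level $0$; for (iv), distinguish $a\le2$ from $a>2$. We now pass from level $l$ to level $l+1$, using $R\ge2$.

(i) We have $W_{l+1}\le25N_lR^3+R^3\le R_{l+1}^3-1$. The only negative contribution to a partial derivative comes from $\partial\phi_k/\partial y_k$, when $y_k\in[R,2R]$. Its size is at most $\frac{15}8R^2$. On this interval $(2y_k-1)/(8R)\in[\frac3{16},\frac12]$, so the first sum contributes at least $4R^2$.

(ii) If $o_k,y_k\le1/2$, every term of $\partial W_{l+1}/\partial y_k$ vanishes. If $y_{k-1}\le1/2$, then $\phi_k=0$, which handles the first variable of $\uu^k$ for $k\ge2$. For the later variables of $\uu^k$, use the induction hypothesis and the fact that $\Psi'(2o_k-1)=0$ when $o_k\le1/2$.

(iii) The derivative in $y_k$ vanishes when $y_k\ge4R+1/2$. Only the block $\uu^k$ with $\phi_k\ne0$ has non-zero derivatives. In it, the only new contribution is from $o_k$, and only when $o_k<1$. So the sum grows by at most $N_l(4R+1/2)+1\le5N_lR\le5m^3$.

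(iv) Let $k$ be the first index with $y_k<3R$. Suppose that $y_k\ge1$. Then $(2y_k-1)/(8R)\in[\frac1{8R},\frac34]$, and the first sum contributes at least $\frac{25R^2}4\cdot\frac{30}{16\,(8R)^2}\ge\frac16$ to the derivative in $y_k$. On $[R,2R]$, where there is a negative contribution, the net derivative is at least $2R^2$ by the proof of (i). Suppose now that $y_k<1$, so that $\phi_k=1$. If $o_k\ge1$, the derivative in $y_k$ is at least $\Phi'(y_k)\ge1/4$. If $o_k<1$, apply the induction hypothesis to $\uu^k$.

(v) The first sum is separable, with derivatives of order $r\ge1$ bounded by $O(R^{3-r})$. Each $\phi_k$ is a product of $[0,1]$-valued functions of distinct variables, so its partial derivatives of order $r$ are $O(R^{-r})$. Apply the Leibniz rule to the only non-zero term of the second sum. The case $r=0$ is (i).

\emph{Step 3: the gap is large until the end of the chain.} Let $W:=W_{l^*}$ and $F(\uu):=\frac12\uu^\top Q\uu-W(\uu)$, where $\frac12\uu^\top Q\uu$ is the sum, over all blocks of level $0$, of
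\[
\frac{m^3}2\sum_{i=1}^m(c_i-c_{i-1})^2,\qquad\text{with } c_0:=a/m \text{ and } c_m:=b/m .
\]
The matrix $Q$ is tridiagonal and positive semidefinite, with $\|Q\|_{\mathrm{op}}\le4m^3$. Let $S:=6(3+5l^*m^3)$ and $\mathcal U:=\{\uu\ge0:\|\uu\|_1\le S\}$. Fix $\uu\in\mathcal U$ with $u_D<1$, and let $\theta:=\max\{0,-\min_j\partial_jF(\uu)\}$. The gap of $F$ over $\mathcal U$ at $\uu$ is $S\theta+\ip{\nabla F(\uu)}{\uu}$.

In a block of level $0$, consider two non-negative directions: $\bm r$ with $a=b=1$ and $c_i=1/m$, and $\bm r'$ with $a=0$, $b=1$ and $c_i=i/m^2$. Both have $\ell_1$ norm at most $3$. We have $Q\bm r=0$, and $\uu^\top Q\bm r'=b-a$, where $a$ and $b$ now denote the entries of $\uu$. With (i), this gives
\[
\partial_aW+\partial_bW=-\ip{\nabla F(\uu)}{\bm r}\le3\theta,\qquad a-b\le-\ip{\nabla F(\uu)}{\bm r'}\le3\theta .
\]
The variables $y_k$ do not appear in the quadratic term, and the $c_i$ do not appear in $W$. Hence every partial derivative of $W$ lies in $[0,3\theta]$, and (iv) gives $\theta\ge1/18$. By $Q\succeq0$ and (iii),
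\[
\ip{\nabla F(\uu)}{\uu}\ge-\ip{\nabla W(\uu)}{\uu}\ge-3\theta\cdot\frac S6 .
\]
The gap at $\uu$ is therefore at least $S\theta/2\ge S/36$.

\emph{Step 4: hiding and rescaling.} Let $m$ be the smallest integer for which $D>t$. By~\eqref{eq:length}, $m^{10}\le t\log^{O(1)}t$. Take $d=n=Dm^{40}\le t^6$ and $\M:=S\Delta_n$. Split the coordinates into $D$ groups of size $m^{40}$, and draw $\pi(j)$ uniformly and independently from the $j$-th group. The map $\x\mapsto\x_\pi$ sends $\M$ onto $\mathcal U$, so it preserves the gap of $F$.

Apply Lemma~\ref{lem:hide} with $\tau=1/2$, $\beta=m^{-40}$ and $\nu=S^{-2}$. Its bound is $m^{-1+o(1)}$. So with probability $1-o(1)$, the matrix $G$ is typical and the output has $x_{\pi(D)}\le1/2$. The gap of the output is then at least $S/36-O(\sqrt{\log n})\ge m^3/2$. By averaging, we can fix $\pi$ and a typical $G$ so that this happens with probability at least $1/2$.

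Vectors in $\M-\M$ have $\ell_1$ norm at most $2S$. By (i), (v) and the bound on $Q$, the constants $L$ and $H$ and the range of $f$ are all $O(C^{l^*}S^3)\le m^9\log^{O(1)}m$. After dividing $f$ by this number, it is normalized and the gap is at least $m^{-6}/\log^{O(1)}m\ge t^{-3/5}/\log^{c}t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $D:=t+1$, and consider the rooted tree of depth $D$ in which every internal node has $D^{12}$ children. Use one coordinate for each node other than the root. Let $\M$ be the convex hull of the indicator vectors of the root-to-leaf paths. It is a simplex with $n=D^{12D}$ vertices. Let $\pi$ be a uniformly random such path. Then $\x\mapsto\x_\pi$ sends $\M$ onto $\mathcal U:=\{1\ge u_1\ge\dots\ge u_D\ge0\}$. With $u_0:=1$, define
\[
F(\uu):=\frac12\sum_{j=1}^D(u_{j-1}-u_j)^2-\frac1{2D}\sum_{j=1}^Du_j^2 .
\]
On $\mathcal U$, the differences $u_{j-1}-u_j$ are non-negative and sum to at most one. Hence $F$ has range at most $1$ and satisfies~\eqref{eq:constants} with $L=H=3$.

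Suppose that $u_D\le1/4$, and that $k$ coordinates of $\uu$ lie in $(\frac14,\frac34)$. Then $k+1$ consecutive differences sum to at least $1/2$. Using the point $\one\in\mathcal U$, the gap of $F$ is at least
\[
\ip{\nabla F(\uu)}{\uu-\one}=\sum_j(u_{j-1}-u_j)^2+\frac1D\sum_ju_j(1-u_j)\ge\frac1{4(k+1)}+\frac{3k}{16D}\ge\frac{\sqrt3}{4\sqrt D}-\frac3{16D}\ge\frac1{5\sqrt D}.
\]

Apply Lemma~\ref{lem:hide} with $W(\uu)=u_1-\frac12$, $\|Q\|_{\mathrm{op}}\le5$, $\tau=1/4$, $S=D$, $\beta=D^{-12}$ and $\nu=D^{-4}$. Its bound is $O(1/D)$, and $\nu S^2\sqrt{\log d}=o(D^{-1/2})$. Fix $\pi$ and a typical $G$ as in part (a), and divide $f$ by $4$.
\end{proof}

\section{Related work}

\paragraph{FW methods.} We know of no published bound on the gap~\eqref{eq:gap} for general non-convex objectives over polytopes that improves on the $O(\epsilon^{-2})$ gradients of \citet{lacoste2016} while depending only logarithmically on the size of the problem. The sliding methods of \citet{qu2018} and \citet{maskan2025} save gradient evaluations, but for other measures of stationarity. Choosing the distribution of largest entropy subject to all past linear constraints is the update of totally corrective boosting \citep{warmuth2006}. Searching for a descent direction common to several nearby gradients goes back to \citet{goldstein1977}, and is the basis of gradient sampling \citep{burke2005}.

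\paragraph{Unconstrained gradient methods.} With a Lipschitz continuous Hessian, $\tilde O(\epsilon^{-7/4})$ gradients suffice to make the Euclidean norm of the gradient at most $\epsilon$ \citep{carmon2017}, and the logarithmic factor can be removed \citep{li2023}. Like \citet{li2023} and \citet{cutkosky2023}, we use that an average of nearby gradients is close to the gradient at the average point. \citet{carmon2017} also obtain the exponent $5/3$, but they assume Lipschitz continuous \emph{third} derivatives. \citet{jiang2025} obtain $O(d^{1/4}\epsilon^{-13/8})$, which depends polynomially on the dimension.

The exponent $7/4$ was shown to be optimal by \citet{zhou2026} for deterministic methods and by \citet{zhang2026} for randomized ones. This is consistent with Theorem~\ref{thm:upper}, since approximating a Euclidean ball takes exponentially many vertices. Our lower bounds follow the chain technique of \citet{nesterov2004} and \citet{carmon2020}. Inserting long quadratic chains between the non-linear links, as in our blocks of level $0$, is the mechanism of \citet{zhou2026}. Masking by a Gaussian matrix and the conditioning argument in Lemma~\ref{lem:hide} come from \citet{simchowitz2018}. What we add is the recursion that fits the chain into a compact domain, which is in the spirit of the example of \citet{whitney1935}.

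\paragraph{Constrained gradient methods.} \citet{jiang2026} recently obtained $O(\epsilon^{-7/4})$ for a Euclidean KKT residual under smooth inequality constraints, with constants that depend on the number of constraints and on a constraint qualification. For convex problems, it is known that the simplex and the $\ell_1$ ball allow rates beyond the Euclidean ones. \citet{karmarkar2025} showed this for zero-sum games. The closest result to ours is that of \citet{martinez2026}, who obtain the rate $\tilde O(1/T^3)$ for convex objectives with a Euclidean Lipschitz gradient over the $\ell_1$ ball. They also use slowly moving points selected from nested convex sets. Lemma~\ref{lem:sample} provides the same cubic decay with no convexity assumption, because the identity~\eqref{eq:sample} does not involve the objective.

\begin{thebibliography}{99}

\bibitem[Burke et al.(2005)]{burke2005}
J.~V. Burke, A.~S. Lewis, and M.~L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. \emph{SIAM Journal on Optimization}, 15(3), 2005.

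\bibitem[Carmon et al.(2017)]{carmon2017}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.

\bibitem[Carmon et al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1), 1975.

\bibitem[Cutkosky et al.(2023)]{cutkosky2023}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem[Frank and Wolfe(1956)]{frank1956}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

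\bibitem[Freedman(1975)]{freedman1975}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.

\bibitem[Goldstein(1977)]{goldstein1977}
A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Jiang et al.(2025)]{jiang2025}
R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. In \emph{STOC}, 2025.

\bibitem[Jiang et al.(2026)]{jiang2026}
X.~Jiang, C.~He, J.~Li, M.~Hong, and S.~Zhang. LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates. arXiv:2612.12556, 2026.

\bibitem[Karmarkar et al.(2025)]{karmarkar2025}
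I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

\bibitem[Lacoste-Julien(2016)]{lacoste2016}
S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

\bibitem[Li and Lin(2023)]{li2023}
H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Mart\'inez-Rubio et al.(2026)]{martinez2026}
D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

\bibitem[Maskan et al.(2025)]{maskan2025}
H.~Maskan, Y.~Hou, S.~Sra, and A.~Yurtsever. Revisiting Frank-Wolfe for structured nonconvex optimization. arXiv:2503.08921, 2025.

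\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Qu et al.(2018)]{qu2018}
C.~Qu, Y.~Li, and H.~Xu. Non-convex conditional gradient sliding. In \emph{ICML}, 2018.

\bibitem[Simchowitz et al.(2018)]{simchowitz2018}
M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

\bibitem[Warmuth et al.(2006)]{warmuth2006}
M.~K. Warmuth, J.~Liao, and G.~R\"atsch. Totally corrective boosting algorithms that maximize the margin. In \emph{ICML}, 2006.

\bibitem[Whitney(1935)]{whitney1935}
H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal}, 1(4), 1935.

\bibitem[Zhang et al.(2026)]{zhang2026}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

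\bibitem[Zhou(2026)]{zhou2026}
D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

\end{thebibliography}
\end{document}
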